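# THE BOUNDARY LAYER OF THE PROJECTED JUMP DIFFUSION OVER FEATURE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadat's feature construction algorithm alternates projected stochastic gradient Langevin steps on a simplex with Metropolis jumps between simplices. Its iterates are known to converge weakly to a Gibbs measure. We expand their law in total variation. For steps $\alpha_n$, the first correction has order $\sqrt{\alpha_n}$. It consists of an explicit boundary layer and of a bulk term carried by the jumps. For regular steps the remainder is $O(\alpha_n\log(1/\alpha_n))$, and the unbounded variance of the gradient estimator makes the logarithm necessary. We deduce the exact constant in the rate of convergence. We also show that weighting boundary states by the universal number $1+\zeta(1/2)/\sqrt\pi$, in the jump rate and in the output, removes the bias of order $\sqrt{\alpha_n}$ for all Lipschitz observables.

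**Key words.** jump-diffusion algorithms, stochastic approximation, projected Langevin algorithm, boundary layer, ladder heights, feature selection

**AMS subject classifications.** 60J76, 60H35, 62L20, 65C05

## 1. Introduction.

This paper concerns the algorithm introduced by Gadat [10] to select and compose features in pattern recognition. We determine the leading term of the error between the law of the algorithm and its target.

The algorithm builds on the weighting method of [11]. Its state $X_n=(\mathcal F_n,\mathbb P_n)$ is a forest of composed features together with a probability on that forest. At each iteration a few features are drawn from $\mathbb P_n$ and a classifier is trained on them. Its error rate drives a noisy gradient step of size $\alpha_n$, which is projected back on the simplex. At random times the forest changes by a Metropolis move. The main theorem of [10], Theorem 7.2, asserts that $X_n$ converges in law to a Gibbs measure $\mu$. It gives no rate.

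Rates have since been obtained without jumps, by Bubeck, Eldan, and Lehec [7] for convex energies and by Lamperski [13] for nonconvex ones. On polyhedra, Zheng and Lamperski [19] reach the Wasserstein error $O(n^{-1/2}\log n)$ in $n$ iterations. Ni, Wang, Wang, and Zhu [15] treat smooth nonconvex domains. They bound the projection error by $O(\sqrt\alpha\log(1/\alpha))$ in Wasserstein distance, and they note that the invariant law of the scheme charges the boundary. These rates are upper bounds. They also do not cover the gradient estimator of [10], whose variance blows up near the boundary and which is biased on it. Weak order one is known for schemes that replace the projection by a mirror reflection, on smooth domains and for smooth observables [6], [14].

Exact error terms are classical on the half-line. The constant $\beta=-\zeta(1/2)/\sqrt{2\pi}$ appears in Siegmund's corrected diffusion approximation [16], [5] and in the discretization of reflected Brownian motion [3]. Gobet and Menozzi [12] use it to correct stopped diffusions in smooth domains, and formal boundary layer expansions for Euler schemes appear in [17]. The one-dimensional profile and the idea of a correction by $\beta$ come from this literature. We know of no corresponding expansion in total variation for a projected scheme in a domain with corners, even with exact gradients and no jumps.

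We prove such an expansion for the complete algorithm. With $h_n=\sqrt{2\alpha_n}$, Theorem 5.2 gives

$$\mathcal L(X_n)=\mu+h_n\big(\ell_{h_n}+\nu-\beta\mu^\partial(E)\,\mu\big)+O\big(\alpha_n\log(1/\alpha_n)\big)$$

in total variation, for instance when $\alpha_n\propto n^{-a}$ with $0<a\le2/3$. For $2/3<a<1$ the remainder is $o(h_n)$. Here $\ell_h$ is a layer of width $h$ along the boundary, $\mu^\partial(E)$ is the Gibbs surface mass, and $\nu$ describes how the jumps spread the mass of the layer over the forests. The remainder cannot be improved in general. The expansion also yields a reweighted version of the algorithm whose error on Lipschitz observables is $O(n^{-1}\log^2n)$ after $n$ iterations.

Sections 2 and 3 describe the model and the jumps. Section 4 collects what we need about the continuous process. Section 5 states and proves the expansion. Section 6 derives the exact rate, the corrected algorithm, and the optimality of the remainder.

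## 2. Notation and settings.

**2.1. Forests and simplices.** We fix a finite family of forests, each a nonempty finite set of trees. An example is the family of all forests of trees of bounded depth. Finiteness is what makes the state space compact, as it is taken to be in [10]. The state space $E$ is the disjoint union of the simplices $\mathcal S_F$ of probabilities on the forests $F$. Each simplex and each face carries its Lebesgue measure, which for a point is the unit mass. On a one-point simplex, only jumps move the state.

Consider a simplex $S$ with $N\ge2$ vertices and affine hull $H$. Gradients and standard Gaussian vectors $\xi$ are taken in the direction space $\vec H$, and $\Pi$ is the Euclidean projection on $S$. The *facet* $\Gamma_i=S\cap\{x_i=0\}$ has inward unit normal $e_i$. The signed distance to its hyperplane is $d_i(x)=x_i/\sqrt{1-1/N}$, and $d=\min_id_i$.

For $N\ge3$, the sets $\Gamma_i\cap\Gamma_j$, $i\neq j$, are the *ridges*. We write $\delta(x)$ for the distance from $x$ to their union, with $\delta=1$ if there are none. Since $e_i\cdot e_j=-1/(N-1)$, the dihedral angle $\phi_0$ at a ridge is less than $\pi/2$, and

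$$S=\Big\{z+te_i:\ z\in\Gamma_i,\ 0\le t\le(N-1)\min_{j\ne i}d_j(z)\Big\}.\tag{1}$$

The union of all facets of all simplices is denoted $\partial E$.

**2.2. Cost function.** Fix $k\ge1$. For $\omega\in F^k$, let $g(\omega)\ge0$ be the error rate of the classifier trained on $\omega$, and let $x^\omega=x_{\omega_1}\cdots x_{\omega_k}$. On $\mathcal S_F$ the energy and the drift are

$$\mathcal E(x)=\mathcal E_{struct}(F)+\sum_{\omega\in F^k}g(\omega)x^\omega,\qquad b=-\nabla\mathcal E,$$

where $\mathcal E_{struct}$ is arbitrary. The Gibbs probability is $\mu=\rho\,dx$ with $\rho\propto e^{-\mathcal E}$. We extend $\rho$ from each simplex to a smooth compactly supported function on its affine hull. The Gibbs surface measure is $\mu^\partial=\rho\,dz$ on $\partial E$.

**2.3. Norms.** For a signed measure, $\|m\|=\sup_{|f|\le1}|m(f)|$. For $h\ge0$ and a bounded measurable function $u$ on $E$, set

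$$|u|_h=\|u\|_\infty+\sup\frac{|u(x)-u(x')|}{h+|x-x'|},$$

the supremum being over distinct points of a common simplex. Thus $|u|_0$ is the bounded Lipschitz norm. Positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the model, except in asymptotic statements about a given step sequence.

## 3. Jumps.

A Poisson clock of rate $\lambda>0$ triggers jumps according to a Markov kernel $Q$ on $E$. We use only the following properties.

- **(A1)** $\mu Q=\mu$.
- **(A2)** Write $F\to F'$ if $Q(x,\mathcal S_{F'})\ge c$ on a nonempty relatively open subset of $\mathcal S_F$. Every forest can be reached from every other by following arrows.
- **(A3)** For $x,x'$ in a common simplex, $|Qv(x)-Qv(x')|\le C|v|_0\,|x-x'|/\delta(x)$.

A single forest with $Q=I$ gives the algorithm without jumps.

*Remark 3.1 (the transitions of [10]).* Take the rules of [10, Definition 4.2] on trees of bounded depth, with uniformly chosen trees and a uniform weight for a reborn tree. Extend the acceptance probabilities to the boundary by continuity where the move is defined, and reject the move elsewhere. The Metropolis construction gives (A1). Cuts and rebirths lead from any forest to the forest of all elementary trees, and the reverse moves lead back, which gives (A2).

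Each proposal is a Lipschitz function of $x$ and of auxiliary uniform variables, with one exception. Suppression of tree $i$ divides the other weights by $1-x_i$. This map is constant if $N=2$, and has increments $O(|x-x'|/\delta(x))$ otherwise. Each Hastings ratio is a positive smooth function of the two states, multiplied or divided by a nonnegative polynomial in the weights. Its minimum with $1$ is therefore Lipschitz in the two states, and (A3) follows.

We add one parameter for later use. Fix $\theta\in[0,1]$, and let $\Theta=\theta$ on $\partial E$ and $\Theta=1$ elsewhere. When the clock rings at $x$, the kernel $Q$ is applied with probability $\Theta(x)$, and otherwise nothing happens. The algorithm of [10] is the case $\theta=1$.

## 4. Dynamical properties of the jump diffusion.

Let $P^0_t$ be the semigroup of Brownian motion with generator $\Delta$, normally reflected in each simplex. Let $P_t$ be the semigroup of the process that follows the reflected equation $dX_t=b(X_t)dt+\sqrt2\,dW_t+dZ_t$ and jumps according to $Q$ at rate $\lambda$. This process spends no time on $\partial E$, so $\theta$ does not affect it. The two generators differ by

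$$\mathcal Vv=b\cdot\nabla v+\lambda(Qv-v).$$

We use two known facts. First, the Skorokhod map for normal reflection in a convex polyhedron is Lipschitz in the uniform norm [9]. Second, the density $p_t$ of $P_t^0$ on a simplex is positive and continuous, and

$$p_t(x',x)+\sqrt t\,|\nabla_xp_t(x',x)|\le Ct^{-(N-1)/2}e^{-c|x-x'|^2/t},\qquad 0<t\le1;\tag{2}$$

see [8, Theorem 3.2.9] and [18, Theorem 1.2]. Hence $c\le p_t\le C$ and $|\nabla p_t|\le C$ for $t\ge1$.

**PROPOSITION 4.1 (potential of a measure).** *Let $s$ be a finite signed measure with $s(E)=0$. Then $\nu=\int_0^\infty sP_t\,dt$ converges in total variation. For $\gamma$ large and $G=\int_0^\infty e^{-\gamma t}P_t^0\,dt$, we have $\nu=s'G$, where $s'$ is a finite signed measure satisfying*

$$s'(v)=s(v)+\gamma\nu(v)+\nu(\mathcal Vv)\qquad\text{whenever }|v|_0<\infty.\tag{3}$$

*Proof.* By Girsanov's theorem and the Cauchy–Schwarz inequality, the diffusion without jumps lies in a subset $A$ of its simplex at time $t$ with probability at least $c|A|^2$. This is uniform in the starting point and in $t$ in a compact subset of $[1,\infty)$. By (A2), there are $t_*$ and $F_*$ with $P_{t_*}(x,A)\ge c|A|^2$ for all $x\in E$ and $A\subset\mathcal S_{F_*}$. Any Borel set or its complement fills at least half of $\mathcal S_{F_*}$. So $P_{t_*}$ strictly contracts measures of mass zero, and the integral converges.

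By (2), $|Gf|_0\le C\gamma^{-1/2}\|f\|_\infty$, and $mG$ has a density of $W^{1,1}$ norm at most $C\gamma^{-1/2}\|m\|$. By the divergence and trace theorems, $mG\mathcal V$ is then a measure of norm at most $C\gamma^{-1/2}\|m\|$. For $\gamma$ large, the usual perturbation series

$$\int_0^\infty e^{-\gamma t}P_t\,dt=\sum_{j\ge0}(G\mathcal V)^jG$$

therefore converges both on bounded functions and on measures. The left side maps $s+\gamma\nu$ to $\nu$. Take $s'=(s+\gamma\nu)\sum_j(G\mathcal V)^j$. Then $\nu=s'G$ and $s'=s+\gamma\nu+s'G\mathcal V$. ∎

## 5. Stochastic approximations.

**5.1. Time discretization.** For a small step $\alpha$ we always write

$$h=\sqrt{2\alpha},\qquad L=\log(1/h).$$

From $x\in\mathcal S_F$, draw $\omega\in F^k$ with probability $x^\omega$. Let $C(\omega,i)$ be the number of occurrences of $i$ in $\omega$, and move to

$$\Pi\big(x+\alpha\hat b+h\xi\big),\qquad \hat b=-g(\omega)\sum_{i\in\omega}C(\omega,i)\frac{e_i}{d_i(x)},\tag{4}$$

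the sum being over the distinct entries of $\omega$. The vector $\hat b$ is the component in $\vec H$ of the estimator $-g(\omega)C(\omega,\cdot)/x$ of [10, Definition 7.1]. The noise is normalized so that $e^{-\mathcal E}$ is invariant for the limiting diffusion. We have $\mathbb E|\hat b|\le C$, but $\mathbb E|\hat b|^2$ can be of order $1/d(x)$.

Let $K_h$ be the kernel of (4), and $B_h$ the same kernel without the term $\alpha\hat b$. One iteration performs the jumps of a time interval of length $\alpha$ and then the move (4). Its kernel is

$$T_h=e^{\lambda\alpha\Theta(Q-I)}K_h.$$

Given steps $\alpha_1\ge\alpha_2\ge\cdots>0$, put $t_n=\alpha_1+\dots+\alpha_n$ and $t_0=0$. The iterate $X_n$ is drawn from $T_{h_n}(X_{n-1},\cdot)$.

To a function $u$ we associate, on each affine hull, $U=u\circ\Pi$ and $w=\mathbb E\,U(\cdot+h\xi)$. Thus $w=B_hu$ on $E$. If $|u|_h\le1$, then

$$|U(x)-U(x')|\le h+|x-x'|,\qquad |w-U|\le Ch,\qquad|\nabla^mw|\le Ch^{1-m}\quad(m=1,2,3).\tag{5}$$

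Since $K_hu(x)=\mathbb E\,w(x+\alpha\hat b)$, it follows that, uniformly on $E$,

$$K_hu=w+O(h^2),\qquad T_hu=w+O(h^2).\tag{6}$$

**5.2. The boundary layer.** Let $\mathsf H$ be the first ascending ladder height of the standard Gaussian random walk. It is classical [16] that

$$\mathbb E\mathsf H=\frac1{\sqrt2},\qquad\frac{\mathbb E\mathsf H^2}{2\,\mathbb E\mathsf H}=\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826.$$

Let $\Lambda$ be $1/\sqrt2$ times the renewal measure of $\mathsf H$, including its atom at $0$. By random walk duality, $\Lambda$ is invariant for the chain $y\mapsto(y+\xi_1)^+$, where $\xi_1$ is standard normal. Put

$$\ell=\Lambda-dy=\tfrac1{\sqrt2}\delta_0+(\psi(y)-1)\,dy\qquad\text{on }[0,\infty),$$

where $\psi$ is the density of $\Lambda$ on $(0,\infty)$. The renewal theorem for spread-out laws with exponential moments [2, Chapters VI and VII] shows that $|\ell|$ has an exponential moment and that $\ell([0,\infty))=\beta$. With $\varphi$ the standard normal density, invariance gives $\psi'=\varphi+\ell*\varphi'$. Hence $\int y|\psi'(y)|\,dy<\infty$.

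**DEFINITION 5.1 (first-order approximation).** *Summing over all facets of all simplices, let*

$$\ell_h(f)=\sum_{\Gamma_i}\int_{\Gamma_i}\rho(z)\int f\big(\Pi(z+hye_i)\big)\,\ell(dy)\,dz.$$

*Set $\beta_\theta=\beta-(1-\theta)/\sqrt2$ and*

$$s=\lambda\beta_\theta\,\mu^\partial(Q-I),\qquad\nu=\int_0^\infty sP_t\,dt,\qquad\mu_h=\mu+h\big(\ell_h+\nu-\beta\mu^\partial(E)\,\mu\big).$$

If $|v|\le1$ and $|v(x)-v(x')|\le|x-x'|/\delta(x)$ within each simplex, then

$$\ell_h(\Theta v)=\beta_\theta\,\mu^\partial(v)+O(hL).\tag{7}$$

Indeed, $\iint\min(1,hy/\delta(z))\,dz\,|\ell|(dy)=O(hL)$, so $\ell_h(v)=\beta\mu^\partial(v)+O(hL)$. Moreover, by (1), the restriction of $\ell_h$ to $\partial E$ is $\mu^\partial/\sqrt2+O(h)$ in total variation.

**5.3. Expansion of the law of the numerical scheme.**

**THEOREM 5.2.** *Assume (A1)–(A3). There are $\alpha_*,c,C>0$ such that, for every initial law and all nonincreasing steps with $\alpha_1\le\alpha_*$,*

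$$\|\mathcal L(X_n)-\mu_{h_n}\|\le C\varepsilon_n,\tag{8}$$

*where*

$$\varepsilon_n=e^{-ct_n}+\alpha_n\log\frac1{\alpha_n}+\sum_{j=1}^ne^{-c(t_n-t_j)}\frac{\alpha_j^2\log(1/\alpha_j)}{\sqrt{t_n-t_{j-1}}}+\sum_{j=2}^ne^{-c(t_n-t_j)}(h_{j-1}-h_j).$$

*For a constant step, $\varepsilon_n\le C(e^{-cn\alpha}+\alpha\log(1/\alpha))$. If $\alpha_n\downarrow0$ and $\sum\alpha_n=\infty$, then, whatever the value of $\alpha_1$:*

1. *$\|\mathcal L(X_n)-\mu\|\to0$;*
2. *if $\alpha_n-\alpha_{n+1}=o(\alpha_n^2)$, then $\|\mathcal L(X_n)-\mu_{h_n}\|=o(\sqrt{\alpha_n})$;*
3. *if $\alpha_n-\alpha_{n+1}=O(\alpha_n^{5/2})$, then $\|\mathcal L(X_n)-\mu_{h_n}\|=O(\alpha_n\log(1/\alpha_n))$.*

The proof has three parts. We first show that the scheme smooths observables and forgets its starting point. We then solve a Poisson equation in the half-line and in the wedge, which lets us cancel errors located on facets and ridges. Finally, we build a measure close to $\mu_h$ that one iteration preserves up to $O(h^4L)$.

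**5.4. Stability.** The next lemma is the shifting argument used in [1].

**LEMMA 5.3.** *In a closed convex set, two projected Gaussian walks with standard deviations $h_1,\dots,h_m$, started at $x$ and $x'$, have final laws at distance at most $|x-x'|(\sum h_l^2)^{-1/2}$ in the norm $\|\cdot\|$.*

*Proof.* Drive both walks by the same noise. Before step $l$, push the second toward the first by $|x-x'|h_l^2/\sum_ih_i^2$, or by their distance if it is smaller. Projection is 1-Lipschitz, so they coincide at the end. The pushes are predictable shifts of the noise, with relative entropy at most $|x-x'|^2/(2\sum h_l^2)$. Apply Pinsker's inequality. ∎

**PROPOSITION 5.4.** *Let $\alpha_1\le\alpha_*$ with $\alpha_*$ small, let $|f|\le1$, and fix $x_*\in E$. Put $u_j=T_{h_{j+1}}\cdots T_{h_n}f$ and $u_j^\circ=u_j-u_j(x_*)$. Then*

$$\|u_j^\circ\|_\infty\le Ce^{-c(t_n-t_j)}\quad(0\le j\le n),\qquad|u_j^\circ|_{h_j}\le\frac{Ce^{-c(t_n-t_j)}}{\sqrt{t_n-t_{j-1}}}\quad(1\le j\le n).$$

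*Proof. Step 1: smoothing.* Index the kernels by $l$ in place of $h_l$. We have

$$u_j=B_{j+1}\cdots B_nf+\sum_{l=j+1}^nB_{j+1}\cdots B_{l-1}(T_l-B_l)u_l.$$

Let $t_n-t_{j-1}\le\tau\le1$. Lemma 5.3, the trivial bound $|v|_h\le C\|v\|_\infty/h$, and (6) give

$$|u_j|_{h_j}\le\frac C{\sqrt{t_n-t_{j-1}}}+C\sum_{l=j+1}^n\frac{\alpha_l\,|u_l|_{h_l}}{\sqrt{t_{l-1}-t_{j-1}}}.$$

Since $\alpha_l\le\alpha_j$, comparison with a beta integral gives

$$\sum_{l=j+1}^n\alpha_l(t_{l-1}-t_{j-1})^{-1/2}(t_n-t_{l-1})^{-1/2}\le\sqrt2\,\pi.$$

The maximum $A$ of $|u_j|_{h_j}\sqrt{t_n-t_{j-1}}$ over these $j$ thus satisfies $A\le C+C\sqrt\tau A$. For a small fixed $\tau$, we obtain

$$|u_j|_{h_j}\le C(t_n-t_{j-1})^{-1/2}\qquad\text{when }t_n-t_{j-1}\le\tau.\tag{9}$$

*Step 2: reaching a ball.* Fix $x_0\in S$ and $\epsilon\in(0,1)$. Run the scheme without jumps for a time lying in a fixed compact subset of $(0,\infty)$. Let $R(t)$ decrease linearly from $2$ to $\epsilon$ over this time, and put $\Psi_t(x)=(1-|x-x_0|^2/R(t)^2)^+$. Then $\Psi_t\circ\Pi\ge\Psi_t$, and $\Psi_t^4(x+y)\ge\Psi_t^4(x)-C\Psi_t^3(x)|y|$. Using $\mathbb E|\hat b|\le C$ and Taylor's formula, we get

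$$K_h\Psi_{t+\alpha}^4\ge\Psi_t^4+\alpha\big(12\Psi_t^2|\nabla\Psi_t|^2-C\Psi_t^3\big)-Ch^3\ge(1-C\alpha)\Psi_t^4-Ch^3.$$

The last inequality holds because $|\nabla\Psi_t|^2=4(1-\Psi_t)/R(t)^2$ where $\Psi_t>0$. Initially $\Psi\ge1/2$ on $S$. So the run ends within $\epsilon$ of $x_0$ with probability at least $c-Ch_1$, where the constants depend on $\epsilon$.

*Step 3: contraction.* Let $m$ be the number of forests, and take a time window of length in $[2m+1,2m+2]$. A path of $m'<m$ arrows leads from the initial forest to that of $x_*$. With probability at least $c$, the clock rings once in each of the intervals $[2i-1,2i]$, $1\le i\le m'$, of the window, and nowhere else. Apply Step 2 between rings, aiming at interior balls given by (A2). If $\alpha_*$ is small in terms of $\epsilon$, the window ends within $\epsilon$ of $x_*$ with probability at least $c_\epsilon>0$.

Append a block of length about $\tau/2$. By (9), if $\epsilon$ and $\alpha_*$ are small, this block maps a function of oscillation $1$ to a function of oscillation at most $1/2$ on that ball. The window and the block together therefore contract oscillations by the factor $1-c_\epsilon/2$. This proves the first bound. The second is (9) when $t_n-t_{j-1}\le\tau$. Otherwise apply (9) with terminal function $u_l^\circ$, where $\tau/2\le t_l-t_{j-1}\le\tau$. ∎

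**5.5. Correctors on facets and ridges.** Let $\Gamma$ be a facet or a ridge. Write $y=y_\perp+y_\parallel$ for the components of $y\in\vec H$ normal and parallel to $\Gamma$. Let $\mathcal C$ be the set of normal vectors $y$ with $y\cdot e_i\ge0$ for every facet $\Gamma_i\supset\Gamma$. It is a half-line or a plane wedge of angle $\phi_0$. Put $B_{\mathcal C}v(y)=\mathbb E\,v(\Pi_{\mathcal C}(y+\xi_\perp))$.

For a ridge, *symmetric* means invariant under the reflection that exchanges the two normals. For a facet it means no condition. A finite signed measure $r$ on $\vec H$ is *admissible* if it has mass zero, is symmetric, is invariant under $y_\parallel\mapsto-y_\parallel$, and satisfies $\int|y|^3\,d|r|<\infty$.

**LEMMA 5.5 (Poisson equation in a cone).** *If $r$ is admissible and supported by $\mathcal C$, there is a signed measure $\eta$ on $\mathcal C$ with $\int(1+|y|)\,d|\eta|<\infty$ and $\eta(B_{\mathcal C}-I)=r$.*

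*Proof.* We use a compactness argument in the manner of Avellaneda and Lin [4]. Let $v$ be bounded, continuous, and symmetric, with $|B_{\mathcal C}v-v|\le M(1+|y|)$. Put $\Omega(R)=\sup_{|y|\le R}|v(y)-v(0)|$. Call $R$ *good* if $\Omega(R')\le(R'/R)^4\,\Omega(R)$ for all $R'\ge R$. We claim that, for some $C_0\geq1$ independent of $v$,

$$\Omega(R)\le C_0MR^3\qquad\text{for every good }R\ge C_0.\tag{10}$$

Otherwise there are functions $v_j$ and good radii $R_j\ge j$ with $\Omega_j(R_j)>jM_jR_j^3$. Set

$$\tilde v_j(y)=\frac{v_j(R_jy)-v_j(0)}{\Omega_j(R_j)}.$$

Then $\tilde v_j(0)=0$, $\sup_{|y|\le1}|\tilde v_j|=1$, and $|\tilde v_j(y)|\le(1\vee|y|)^4$.

Let $Y_t^j$ be the projected walk in $\mathcal C$ with increments $\xi_\perp/R_j$, after $\lfloor tR_j^2\rfloor$ steps. Since $|\Pi_{\mathcal C}y|\le|y|$, its even moments are bounded by those of the free walk. Summing the one-step errors gives

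$$\mathbb E_y\tilde v_j(Y_t^j)=\tilde v_j(y)+O(1/j),$$

locally uniformly in $(t,y)$. Taking $t=1$, Lemma 5.3 and the Cauchy–Schwarz inequality give $|\tilde v_j(y)-\tilde v_j(y')|\le C(|y-y'|^{1/2}+1/j)$ on compact sets. So a subsequence converges locally uniformly to a continuous, symmetric, nonconstant function $v_\infty$ of at most quartic growth.

By continuity of the Skorokhod map, $Y^j$ converges in law to reflected Brownian motion $Y$ in $\mathcal C$. Hence $v_\infty(Y_t)$ is a martingale. On the half-line, the even extension of $v_\infty$ is then affine, hence constant, a contradiction. In the wedge, $v_\infty$ is harmonic and extends harmonically by even reflection across each open side. Being bounded near $0$, it has the polar expansion

$$v_\infty=\sum_{m\ge0}c_m|y|^{m\pi/\phi_0}\cos(m\pi\phi/\phi_0),\qquad0\le\phi\le\phi_0.$$

Symmetry forces $c_1=0$. Since $2\pi/\phi_0>4$, the growth bound forces $c_m=0$ for $m\ge2$. This is again a contradiction, and (10) is proved.

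For any $R\ge C_0$, choose $R'\ge R$ maximizing $\Omega(R')/R'^4$, which is possible because $v$ is bounded. Then $R'$ is good, so $\Omega(R)\le(R/R')^4C_0MR'^3\le C_0MR^3$. Consequently

$$|r(v)|=|r(v-v(0))|\le C_r\,\big\|(B_{\mathcal C}v-v)/(1+|y|)\big\|_\infty.$$

The map $(B_{\mathcal C}v-v)/(1+|y|)\mapsto r(v)$ is thus a bounded functional on a subspace of the continuous functions vanishing at infinity. The Hahn–Banach and Riesz theorems give $\eta$, with finite first moment, such that $\eta(B_{\mathcal C}v-v)=r(v)$ for symmetric $v$. After symmetrizing $\eta$, this holds for every bounded continuous $v$. ∎

We now place these measures along $\Gamma$. For a weight $a$ on $\Gamma$, define a signed measure on $S$ by

$$[a,r]_h(u)=\int_\Gamma a(z)\int U(z+hy)\,r(dy)\,dz.$$

Let $\|a\|_{BV}$ be the $L^1$ norm of $a$ plus the variation of its extension by zero to the affine hull of $\Gamma$. Let $\Gamma^\epsilon$ be the set of $z\in\Gamma$ such that $d_j(z)\le\epsilon$ for some facet $\Gamma_j\not\supset\Gamma$. Then

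$$\int_{\Gamma^\epsilon}|a|\le C\epsilon\|a\|_{BV}.\tag{11}$$

This follows by translating each strip of $\Gamma^\epsilon$ out of $\Gamma$, and it is trivial if $\Gamma$ is a point. We also use summation by parts on an affine subspace of $H$. For $|u|_h\le1$ and $y$ parallel to the subspace,

$$\begin{aligned}\int a(z)\big[U(z+y)+U(z-y)-2U(z)\big]dz&=-\int\big[a(z+y)-a(z)\big]\big[U(z+y)-U(z)\big]dz\\&=O\big(\|a\|_{BV}\,|y|\,(h+|y|)\big).\end{aligned}\tag{12}$$

**LEMMA 5.6.** *For every admissible $r$ there is a signed measure $\eta$ on $\mathcal C$, with $\int(1+|y|)\,d|\eta|<\infty$, such that for all $a$, all small $h$, and $|u|_h\le1$,*

$$\big|[a,\eta]_h(T_hu-u)-[a,r]_h(u)\big|\le C_r\,h^2\|a\|_{BV}.$$

*Proof.* Let $\|a\|_{BV}\le1$. If $z\notin\Gamma^{h|y|}$, then $\Pi(z+hy)=z+h(\Pi_{\mathcal C}y_\perp+y_\parallel)$. In $[a,r]_h(u)$ we may delete $y_\parallel$ by (12), and then replace $y_\perp$ by $\Pi_{\mathcal C}y_\perp$ by (11). Each change costs $O(h^2)$. So we may assume that $r$ is supported by $\mathcal C$, and we take $\eta$ from Lemma 5.5.

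By (6) we may replace $T_h$ by $B_h$. For $y\in\mathcal C$, compare

$$U\big(\Pi(z+hy)+h\xi\big)\qquad\text{and}\qquad U\big(z+h\Pi_{\mathcal C}(y+\xi_\perp)+h\xi_\parallel\big).$$

They are equal unless $z\in\Gamma^{h(|y|+|\xi|)}$, and both are always within $h(1+|\xi|)$ of $U(z+hy)$. By (11), their expectations integrated against $a$ differ by $O(h^2(1+|y|))$. Delete $\xi_\parallel$ by (12) and integrate against $\eta$. This gives $[a,\eta]_h(B_hu)=[a,\eta B_{\mathcal C}]_h(u)+O(h^2)$. ∎

**DEFINITION 5.7 (removable terms).** *A linear functional of $u$, depending on $h$, is removable if it equals*

$$h^2\sum_m[a_m,r_m]_h(u)+O(h^4L)\qquad\text{for }|u|_h\le1.$$

*Here the sum is finite, and the faces and the admissible measures $r_m$ do not depend on $h$. The weights may depend on $h$, subject to $\|a_m\|_{L^1}+\|\partial_ha_m\|_{L^1}\le C$ and $\|a_m\|_{BV}\le CL$.*

**5.6. An almost invariant measure.** In the next three lemmas $|u|_h\le1$. Computations that do not involve $Q$ are made on one simplex. Relative to a facet $\Gamma_i$, we write $\xi=\xi_1e_i+\xi'$ with $\xi'\perp e_i$. Put $K^0u=w+\alpha b\cdot\nabla w$. Gaussian integration by parts gives

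$$K^0u(x)-u(x)=\mathbb E\Big[\big(1+\tfrac h2\,\xi\cdot b(x)\big)\big(U(x+h\xi)-U(x)\big)\Big].$$

**LEMMA 5.8 (Gaussian noise and mean drift).** *The functional $(\mu+h\ell_h)(K^0u-u)$ is removable, with error $O(h^4)$.*

*Proof.* Since $\rho b=\nabla\rho$,

$$\rho(x)\big(1+\tfrac h2\xi\cdot b(x)\big)=\rho\big(x+\tfrac h2\xi\big)-\tfrac{h^2}8\nabla^2\rho(x)(\xi,\xi)+O(h^3|\xi|^3).$$

The quadratic term is even in $\xi$, so it contributes $O(h^4)$ by (12). The cubic term also contributes $O(h^4)$. In the main term, the pairs with $x+h\xi\in S$ cancel under $(x,\xi)\mapsto(x+h\xi,-\xi)$. Up to $O(h^4)$, therefore,

$$\mu(K^0u-u)=\mathbb E\int_S\mathbf 1_{x+h\xi\notin S}\,\rho\big(x+\tfrac h2\xi\big)\big[U(\Pi(x+h\xi))-U(x)\big]dx.\tag{13}$$

With $x=\Pi(z+hye_i)$, we also have, up to $O(h^4)$,

$$h\ell_h(K^0u-u)=h\sum_i\mathbb E\int\ell(dy)\int_{\Gamma_i}\rho\big(z+\tfrac h2\xi\big)\big[U(\Pi(x+h\xi))-U(x)\big]dz.\tag{14}$$

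*The flat approximation.* On $\{y\ge0\}\times\mathbb R$, define

$$\mathsf m(dy,d\xi_1)=\big(\mathbf 1_{y+\xi_1<0}\,dy+\ell(dy)\big)\varphi(\xi_1)\,d\xi_1,\qquad y^*=(y+\xi_1)^+.$$

This finite signed measure has moments of all orders. The variables $y$ and $y^*$ have the same image measure under $\mathsf m$. Indeed, $\Lambda$ is invariant, and the omitted part $\mathbf 1_{y+\xi_1\ge0}\,\varphi(\xi_1)\,dy\,d\xi_1$ is symmetric in $(y,y^*)$.

Treating each facet in (13) and (14) as if it were the only constraint gives $\sum_iJ_i$, where

$$J_i=h\int d\mathsf m\ \mathbb E\int_{\Gamma_i}\rho\big(z+\tfrac h2\xi'+hte_i\big)\big[U(z+h\xi'+hy^*e_i)-U(z+hye_i)\big]dz.$$

Here $t=y+\xi_1/2$ in the first summand of $\mathsf m$, and $t=\xi_1/2$ in the second. Expand the weight as $\rho(z+\frac h2\xi')+ht\,\partial_{e_i}\rho(z)$, at a cost $O(h^4)$. The second term gives $h^2[\partial_{e_i}\rho,r]_h(u)$ with $r$ admissible. In the first term we may replace $y^*$ by $y$. The pairs with $z+h\xi'\in\Gamma_i$ then cancel as before, leaving

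$$J_i'=h\int d\mathsf m\ \mathbb E\int_{\Gamma_i}\mathbf 1_{z+h\xi'\notin\Gamma_i}\,\rho\big(z+\tfrac h2\xi'\big)\big[U(z+h\xi'+hye_i)-U(z+hye_i)\big]dz.$$

*The ridge terms.* It remains to treat $\sum_iJ_i'$ and the difference between (13) + (14) and $\sum_iJ_i$. These are integrals over a base point, with measure $dx$ on $H$ or $h\,dz$ on the facets, and over auxiliary variables $\xi$ or $(y,\xi)$ with moments of all orders. Let $R$ be a large constant times $1$ plus the norm of the auxiliary variables. Each integrand is a bounded number of expressions $\pm\rho(x_0)[U(x_1)-U(x_2)]$, with $x_0,x_1,x_2$ within $Rh$ of the base point. So it is $O(Rh)$, and it vanishes at distance more than $Rh$ from $S$.

The region $Rh\ge c$ contributes $O(h^4)$ by the moment bounds. Outside it, the integrand vanishes unless the base point is within $Rh$ of a ridge, because elsewhere the flat approximation is exact. Base points within $CRh$ of a face of codimension three have measure $O(R^3h^3)$, so they contribute $O(h^4)$.

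For any other base point near $\Gamma=\Gamma_i\cap\Gamma_j$, the indicators and the points $x_1,x_2$ are unchanged if $S$ is replaced by the dihedron $\{d_i\ge0,\,d_j\ge0\}$. Write the base point as $z+hy_\perp$ with $z\in\Gamma$. Its measure becomes $h^2dz\,dy_\perp$, where $y_\perp$ ranges over the normal plane or over the two sides of $\mathcal C$. The dihedron is invariant under dilations and under translations along $\Gamma$. Hence the indicators and the vectors $(x_1-z)/h$ and $(x_2-z)/h$ depend neither on $z$ nor on $h$.

Replace $\rho(x_0)$ by $\rho(z)$, and extend the integral to all $z\in\Gamma$ using the dihedral formulas. Both changes cost $O(h^4)$. The result is $h^2[\rho,r_\Gamma]_h(u)$, where $r_\Gamma$ does not depend on $h$, has mass zero, and has moments of all orders. After summation over the two facets, the construction commutes with the linear isometries of the dihedron. So $r_\Gamma$ is admissible. ∎

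The variance of $\hat b$ requires a corrector of its own. For $i\in\omega$, put $\kappa_{\omega,i}=g(\omega)C(\omega,i)/2\ge0$, and let $p_{\omega,i}$ be the polynomial $x^\omega/d_i(x)$. Define

$$\chi_h(dx)=-h^2\sum_\omega\sum_{i\in\omega}\frac{\kappa_{\omega,i}^2\,p_{\omega,i}(x)}{h\vee d_i(x)}\,\rho(x)\,dx.\tag{15}$$

Then $\|\chi_h\|\le Ch^2L$ and $\|\partial_h\chi_h\|\le ChL$.

**LEMMA 5.9 (gradient noise).** *We have $|K_hu-K^0u|\le Ch^3/(h+d)$, and the functional*

$$(\mu+h\ell_h)(K_hu-K^0u)+\chi_h(T_hu-u)$$

*is removable.*

*Proof. Step 1: separating the facets.* Write $\alpha\hat b=-\sum_iv_i$ with $v_i=h^2\kappa_{\omega,i}e_i/d_i$. Then

$$w\Big(x-\sum_iv_i\Big)-w(x)=\sum_i\big[w(x-v_i)-w(x)\big]+\sum_{i<j}\int_{[0,1]^2}\nabla^2w\Big(x-\sum_{l<i}v_l-tv_i-t'v_j\Big)(v_i,v_j)\,dt\,dt'.$$

Multiply by $x^\omega$ and sum over $\omega$. Since $\sum p_{\omega,i}\kappa_{\omega,i}e_i=-b/2$, we get

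$$K_hu-K^0u=\sum_{\omega,i}p_{\omega,i}D_{\omega,i}+\mathcal X,\qquad D_{\omega,i}=d_i\big[w(x-v_i)-w(x)\big]+h^2\kappa_{\omega,i}\,\partial_{e_i}w.$$

Here $\mathcal X$ collects the mixed terms, and the first term of $D_{\omega,i}$ is read as $0$ when $d_i=0$. By (5), $|D_{\omega,i}|\le Ch^3/(h+d_i)$.

For distinct $i,j\in\omega$, the quotient $x^\omega/(d_id_j)$ is a polynomial. Hence $\mathcal X=O(h^3)$, which proves the pointwise bound and gives $h\ell_h(\mathcal X)=O(h^4)$. In the interior, (5) also gives

$$\mathcal X=h^4\sum_{i<j}q_{ij}\,\partial_{e_i}\partial_{e_j}w+O\big(h^4/(h+d)\big)$$

with polynomials $q_{ij}$. One integration by parts yields $\mu(\mathcal X)=O(h^4L)$.

Now fix $(\omega,i)$, drop these indices from $\kappa,p,D$, and put $a=\rho p$. The layer of a facet $\Gamma_j$, $j\ne i$, contributes at most $Ch^4\int_{\Gamma_j}dz/(h+d_i(z))=O(h^4L)$ to $h\ell_h(pD)$. Three terms remain: $\mu(pD)$, the layer of $\Gamma_i$, and the $(\omega,i)$ term of $\chi_h(T_hu-u)$.

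*Step 2: a one-dimensional operator.* For bounded $v$ on $\mathbb R$ and $y\geq0$, put $\bar v=\varphi*v$ and

$$\mathcal D_0v(y)=y\big[\bar v(y-\kappa/y)-\bar v(y)\big]+\kappa\bar v'(y),\qquad\mathcal Dv=\mathcal D_0v-\frac{\kappa^2}{1\vee y}(\bar v-v),$$

with the same convention at $y=0$. Suppose that $|v(y)-v(y')|\le1+|y-y'|$. Then $\mathcal D_0v$ and $\mathcal Dv$ are $O(1)$, and for $y\ge1$,

$$\mathcal Dv=\frac{\kappa^2}y\Big(\tfrac12\bar v''-\bar v+v\Big)+O(y^{-2}).$$

The bracket has uniformly bounded integrals over intervals. Indeed, $\bar v'$ is bounded, and $\bar v-v$ has the bounded primitive $Y\mapsto\mathbb E\int_Y^{Y+\xi_1}(v(t)-v(Y))\,dt$. Integrating by parts,

$$\Big|\int_Y^{Y'}\mathcal Dv\,dy\Big|\le\frac C{1+Y},\qquad0\le Y\le Y'.\tag{16}$$

This applies in particular whenever $|v|\le1/2$. So the measures $v\mapsto\int_0^Y\mathcal Dv\,dy$ converge in total variation to a measure $r_0$ of mass zero.

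By Taylor's formula in $\kappa/y$, the density of $r_0$ at $t\to+\infty$ is

$$\sum_{m=2}^5\frac{\kappa^m}{m!}\int_1^\infty y^{1-m}\varphi^{(m)}(t-y)\,dy-\kappa^2\Big(\int_1^\infty\frac{\varphi(t-y)}y\,dy-\frac1t\Big)+O(t^{-5}).$$

The range $y<1$ is negligible because $\kappa\ge0$. After $m$ integrations by parts, the terms with $m\ge3$ are $O(t^{-5})$. The term $m=2$ and the subtracted term both equal $\kappa^2t^{-3}+O(t^{-5})$, so they cancel. Therefore

$$r_1(v)=r_0(v)+\int\mathcal D_0v\,d\ell$$

defines a finite signed measure of mass zero with a finite third absolute moment on $[0,\infty)$.

*Step 3: reduction to this operator.* Let $V=\mathbb E\,U(\cdot+h\xi')$ and $v_z(y)=V(z+hye_i)$. Then $D(z+hye_i)=h\,\mathcal D_0v_z(y)$, and $v_z/h$ satisfies the hypothesis of Step 2.

In the term coming from $\chi_h$, replace $T_hu$ by $w$ using (6). Then replace $u$ by $V$, using (12) on each hyperplane parallel to $\Gamma_i$. Each change costs $O(h^4L)$. By (1), the sum of this term and $\mu(pD)$ becomes

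$$h^2\int_{\Gamma_i}\int_0^{Y(z)}a(z+hye_i)\,\mathcal Dv_z(y)\,dy\,dz,\qquad Y(z)=\frac{N-1}h\min_{j\ne i}d_j(z).$$

Integrate by parts in $y$ and use (16). The inner integral equals $a(z)r_0(v_z)$, with an error at most

$$\frac{Ch}{1+Y(z)}+Ch^2L\sup_S|\partial_{e_i}a|.\tag{17}$$

The integral of (17) over $\Gamma_i$ is $O(h^2L)$. Since $D=O(h^2)$, the layer of $\Gamma_i$ contributes $h^2\int_{\Gamma_i}a(z)\int\mathcal D_0v_z\,d\ell\,dz+O(h^4)$, by (11). The three terms thus add up to

$$h^2\int_{\Gamma_i}a(z)\int r_1(dt)\ \mathbb E\,U(z+hte_i+h\xi')\,dz+O(h^4L).$$

Finally, replace $t$ by $t^+$. For $t<0$, the points $z+hte_i+h\xi'$ and $z+h\xi'$ have the same projection when $z+h\xi'\in\Gamma_i$. In all cases both projections lie within $h|\xi'|$ of $z$. By (11) the replacement costs $O(h^4)$, and the resulting measure is admissible. ∎

Let $\nu_h=\nu P^0_\alpha$. By Proposition 4.1, $\frac d{dt}\nu P_t^0=(\gamma\nu-s')P_t^0$. Hence $\|\nu_h-\nu\|\le Ch^2$ and $\|\partial_h\nu_h\|\le Ch$.

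**LEMMA 5.10 (jumps).** *The functional $(\mu+h\ell_h)(T_hu-K_hu)+h\nu_h(T_hu-u)$ is removable.*

*Proof.* By (A1) and $\mu(\partial E)=0$, we have $\mu T_h=\mu K_h$. By (5), (6), (A3), and (7),

$$h\ell_h(T_hu-K_hu)=h\lambda\alpha\,\ell_h\big(\Theta(Qw-w)\big)+O(h^5)=h\alpha\,s(w)+O(h^4L).\tag{18}$$

The density of $\nu_h$ is

$$q(x)=\int s'(dx')\int_0^\infty e^{-\gamma t}p_{t+\alpha}(x',x)\,dt.$$

Let $A_1$ and $A_2$ be sections of $S$ by affine subspaces of $H$ of codimension one and two. Integrating (2) gives, uniformly in these sections,

$$\int_{A_1}\big(|q|+|\partial_hq|\big)\le C,\qquad\int_{A_1}|\nabla q|+\int_{A_2}|q|\le CL.\tag{19}$$

For $\partial_hq$ we used that it is the density of $h(\gamma\nu-s')P_\alpha^0$. In particular, the restriction of $q$ to a facet is an allowed weight in Definition 5.7.

We split $T_h-I$ into four parts. For $t\le2\alpha$ we have $P^0_tu=w+O(h)$, by the Lipschitz property of the Skorokhod map. Using also (19) and the pointwise bound of Lemma 5.9, we find

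$$\begin{aligned}\nu_h(P_\alpha^0u-u)&=\int_\alpha^{2\alpha}(\gamma\nu-s')(P_t^0u)\,dt=\alpha(\gamma\nu-s')(w)+O(h^3),\\ \nu_h(K_hu-B_hu)&=\alpha\,\nu(b\cdot\nabla w)+O(h^3L),\\ \nu_h(T_hu-K_hu)&=\alpha\lambda\,\nu(Qw-w)+O(h^4).\end{aligned}$$

By (3) these add up to $-\alpha s(w)+O(h^3L)$. After multiplication by $h$, this cancels (18).

The fourth part is $\nu_h(B_hu-P_\alpha^0u)$. Drive both kernels by the path $(hW_t)_{t\le1}$, and let $R=C(1+\sup_{t\le1}|W_t|)$. Both motions stay within $Rh$ of their starting point $x$. They agree if $d(x)>Rh$, and the two values of $u$ always differ by $O(Rh)$. The event $Rh\ge c$ contributes $O(h^3)$. Points with two of the distances $d_i$ at most $Rh$ contribute $O(h^3L)$, by (19).

At the remaining points $x=z+hye_i$, $y\le R$, the two motions are those of the half-space $\{d_i\ge0\}$. Replace $q(x)$ by $q(z)$, and extend the integral to all $z\in\Gamma_i$ using the half-space motions. By (19) and (11), each change costs $O(h^3L)$. We obtain

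$$\nu_h(B_hu-P_\alpha^0u)=h\sum_i[q,r^{(i)}]_h(u)+O(h^3L),$$

where $r^{(i)}$ is the product of the law of $\xi'$ with the measure

$$\int_0^\infty\big(\mathcal L((y+\xi_1)^+)-\mathcal L(|y+\xi_1|)\big)\,dy$$

on the normal line. This measure is admissible. ∎

**PROPOSITION 5.11.** *For small $h$ there are signed measures $M_h$ of mass one such that $\|M_h-\mu_h\|\le Ch^2L$ and, for every bounded $u$ and $0<h'\le h$,*

$$|M_h(T_hu-u)|\le Ch^4L\,|u|_h,\tag{20}$$

$$|(M_h-M_{h'})(T_{h'}u)|\le C(h-h')\|u\|_\infty+Ch'^4|u|_{h'}.\tag{21}$$

*Proof.* Adding Lemmas 5.8–5.10, we see that $(\mu+h\ell_h+h\nu_h+\chi_h)(T_hu-u)$ is removable. Let $(a_m,r_m)$ be the corresponding data, and let $\eta_m$ be given by Lemma 5.6. Define

$$M_h=\frac1{Z_h}\Big(\mu+h\ell_h+h\nu_h+\chi_h-h^2\sum_m[a_m,\eta_m]_h\Big),\tag{22}$$

where $Z_h=1+h\beta\mu^\partial(E)+\chi_h(E)+O(h^2)$ is the mass of the bracket. The first assertion is immediate, and Lemma 5.6 gives (20).

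Before projection, the normal profile of $h\ell_h$ is $\frac h{\sqrt2}\delta_0+(\psi(t/h)-1)\,dt$. It is Lipschitz in $h$ in total variation, because $\int y|\psi'|<\infty$. The quantities $h\nu_h$, $\chi_h$, and $Z_h$ are also Lipschitz in $h$, and so are the weights $h^2a_m$ in $L^1$. For (21) it remains to bound

$$h'^2\big([a,\eta_m]_h-[a,\eta_m]_{h'}\big)(T_{h'}u),\qquad\|a\|_{L^1}\le C.$$

By (6), replacing $T_{h'}u$ by $B_{h'}u$ costs $Ch'^4|u|_{h'}$. The function $B_{h'}u$ has Lipschitz constant at most $\|u\|_\infty/h'$, and $\eta_m$ has a first moment. So what remains is at most $C(h-h')\|u\|_\infty$. ∎

**5.7. Proof of Theorem 5.2.** Let $|f|\le1$, take $u_j$ as in Proposition 5.4, and write $M_j,T_j$ for $M_{h_j},T_{h_j}$. Since $u_{j-1}=T_ju_j$,

$$\mathbb Ef(X_n)-M_n(f)=\big(\mathcal L(X_0)-M_1\big)(u_0)+\sum_{j=1}^nM_j(T_ju_j-u_j)+\sum_{j=2}^n(M_{j-1}-M_j)(T_ju_j).$$

No term changes when $u_j$ is replaced by $u_j^\circ$. Propositions 5.4 and 5.11 now give (8).

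The sums $\sum_j\alpha_je^{-c(t_n-t_j)/2}(t_n-t_{j-1})^{-1/2}$ are uniformly bounded. This gives the bound for constant steps. If $\alpha_n\downarrow0$, we restart the chain at an index where $\alpha_n\le\alpha_*$. When $t_n\to\infty$, the first sum in $\varepsilon_n$ tends to zero because $\alpha_j\log(1/\alpha_j)\to0$, and the second by dominated convergence. Since $\|\mu_h-\mu\|\le Ch$, assertion 1 follows.

If $\alpha_n-\alpha_{n+1}=o(\alpha_n^2)$, then $\log(\alpha_{j-1}/\alpha_j)=o(\alpha_j)$. Hence $\alpha_j\le C\alpha_ne^{c(t_n-t_j)/2}$ for $j\le n$, and the first three terms of $\varepsilon_n$ are $O(\alpha_n\log(1/\alpha_n))$. Also $h_{j-1}-h_j=o(\alpha_jh_j)$, so the last term is $o(h_n)$. Under the hypothesis of assertion 3, $h_{j-1}-h_j=O(\alpha_j^2)$, and the last term is $O(\alpha_n)$. ∎

*Remark 5.12.* One may instead perform the jumps of $(t_{j-1},t_j]$ after the $j$th gradient step. After regrouping, this changes the $j$th kernel by $O(\alpha_{j-1}-\alpha_j)$ for $j\geq2$, and appends a kernel within $O(\alpha_n)$ of the identity. By Proposition 5.4, (8) still holds.

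## 6. Applications.

**6.1. The exact rate.**

**COROLLARY 6.1.** *Under the hypotheses of assertion 2 of Theorem 5.2,*

$$\lim_{n\to\infty}\frac{\|\mathcal L(X_n)-\mu\|}{\sqrt{2\alpha_n}}=\|\ell\|\,\mu^\partial(E)+\big\|\nu-\beta\mu^\partial(E)\,\mu\big\|.$$

*The limit is positive as soon as one forest has two trees. Without jumps it equals $(\|\ell\|+\beta)\mu^\partial(E)$. Under the hypotheses of assertion 3, uniformly over $|f|_0\le1$,*

$$\mathbb Ef(X_n)=\mu(f)+\sqrt{2\alpha_n}\,\Big(\beta\mu^\partial\big(f-\mu(f)\big)+\nu(f)\Big)+O\big(\alpha_n\log(1/\alpha_n)\big).$$

*Proof.* Apart from a part of variation $o(1)$, the layers of distinct facets are disjoint, are not affected by $\Pi$, and lie within $\sqrt h$ of $\partial E$. Hence $\|\ell_h\|\to\|\ell\|\mu^\partial(E)$. The measure $\nu-\beta\mu^\partial(E)\mu$ is absolutely continuous, so its variation on that neighborhood tends to zero. This gives the limit. The last formula follows from $\ell_h(f)=\beta\mu^\partial(f)+O(h)$. ∎

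Taking $f=\mathbf 1_{\mathcal S_F}$ gives the leading error in the probability of selecting the forest $F$.

**6.2. Removing the leading bias.** A layer has total mass $\beta$, while its atom on the boundary has mass $1/\sqrt2$. The algorithm can recognize a boundary state, since one of its weights is zero. Discounting the atom by the fraction $\sqrt2\beta$ therefore cancels the mass of the whole layer.

**COROLLARY 6.2.** *Run the algorithm with*

$$\theta=1-\sqrt2\,\beta=1+\frac{\zeta(1/2)}{\sqrt\pi}\approx0.1761.$$

*Under the hypotheses of (8),*

$$\sup_{|f|_0\le1}\left|\frac{\mathbb E[\Theta(X_n)f(X_n)]}{\mathbb E[\Theta(X_n)]}-\mu(f)\right|\le C\varepsilon_n.$$

*In particular, $n$ iterations with the constant step $\alpha=(\log n)/(cn)$ give the error $O(n^{-1}\log^2n)$.*

*Proof.* Here $\beta_\theta=0$, so $\nu=0$. Let $\bar f=f-\mu(f)$. By (7), $\mu_h(\Theta\bar f)=h\ell_h(\Theta\bar f)=O(h^2L)$. Apply (8) to the bounded function $\Theta\bar f$, and use $\mathbb E\Theta(X_n)\ge\theta$. ∎

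The correction needs no extra call to the classifier. It does not depend on the energy, the dimension, or the jump rules. The function $\Theta$ is discontinuous exactly where the atom sits, which is why we need the expansion in total variation.

**6.3. The logarithm is necessary.**

**PROPOSITION 6.3.** *Take one forest with two trees, $Q=I$, $k=1$, and $g\equiv g_0>0$. Let $A$ be a compact interval in the interior of the simplex. Under the hypotheses of assertion 3 of Theorem 5.2,*

$$\Pr(X_n\in A)=\mu(A)\Big(1-2\beta\sqrt{\alpha_n}+\frac{g_0^2}4\,\alpha_n\log\frac1{\alpha_n}\Big)+O(\alpha_n).$$

*Hence $\|\mathcal L(X_n)-\mu_{h_n}\|$ has exact order $\alpha_n\log(1/\alpha_n)$.*

*Proof.* Here $b=0$, $\nu=0$, $\rho=p_{\omega,i}=1/\sqrt2$, $\kappa_{\omega,i}=g_0/2$, and $\mu^\partial(E)=\sqrt2$. The functional of Lemma 5.10 vanishes. Every factor $L$ in the error terms of Lemma 5.9 disappears, for the following reasons.

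- There are no mixed terms and no directions parallel to a facet.
- The two facets are at positive distance from each other, so (17) is $O(h^2)$ because $a$ is constant, and the layer of the opposite facet contributes $O(h^4)$.
- We have $|T_hu-w|\le Ch^3/(h+d)$, whose integral against $|\chi_h|$ is $O(h^4)$.

All weights $a_m$ are bounded constants. So (20) holds without the factor $L$, and the argument of section 5.7 gives $\|\mathcal L(X_n)-M_{h_n}\|=O(\alpha_n)$.

By (22), $M_h(A)=\mu(A)/Z_h+O(h^2)$. By (15),

$$Z_h=1+2\beta\sqrt\alpha-\frac{g_0^2}4\,\alpha\log\frac1\alpha+O(\alpha).$$

This proves the expansion. Since $\mu_h(A)=\mu(A)(1-2\beta\sqrt\alpha)+O(\alpha)$, the last assertion follows by taking $\mu(A)>0$. ∎

The energy in this example is constant, so the logarithmic term comes entirely from the noise of the gradient estimator.

## 7. Conclusion.

For monotone steps, the weak convergence of the iterates in [10] becomes an expansion in total variation, with an explicit first term and, for regular steps, a remainder of optimal order. The projection creates a layer of order $\sqrt\alpha$, and the jumps carry its effect into the interior of the other simplices. The unbounded gradient estimator appears only at order $\alpha\log(1/\alpha)$. In practice, one universal weight on boundary states removes the first two effects for Lipschitz observables.

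Our constants depend on the number of forests and on their sizes, and the compactness argument of Lemma 5.5 does not quantify that dependence. We have not treated nonmonotone steps, the convergence of whole trajectories, or the annealed algorithm proposed in [10].
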